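\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\Q}{\mathcal Q}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}

\title{Coverage, Continuity and Dimension:\\ Near Threshold, the Elastic Net with Many Isotropic Features\\ Selects the Random Wave}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\paragraph*{Background}
Orientation maps in the visual cortex are aperiodic and contain close to $\pi$ pinwheels per hypercolumn. Keil and Wolf asked whether a trade-off between stimulus coverage and map continuity explains this. They studied the elastic net (EN) with orientation as the only feature besides position. Outside a singular limit, their amplitude equations gave stripes, crystals or pinwheel-sparse patterns.

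\paragraph*{Results}
We minimize the untruncated EN energy over translation-invariant ensembles of maps, with fixed retinotopy and isotropic Gaussian stimuli in a feature space of arbitrary dimension. In an interval just past the pattern formation threshold, the optimum is unique up to isometry. It is infinite-dimensional and has a Bessel function as its Gram kernel. This holds among all maps when the interaction range is long, and among maps of small amplitude at every interaction range. A generic plane in feature space then carries the monochromatic Gaussian random wave, whose pinwheel density is exactly $\pi$. With $d$ features the optimal energy is reached to within $C^d/d!$. Every $C^1$ competitor that does this well has mean pinwheel density $\pi+O(\sqrt{C^d/d!})$ in a generic plane, counted outside a set of area fraction $O(C^d/d!)$. The small-amplitude theorem persists under small distortions of a stiff retinotopy.

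\paragraph*{Conclusions}
Near threshold, a compromise between coverage and continuity does produce aperiodic maps of pinwheel density $\pi$, provided that orientation is a generic plane in a high-dimensional isotropic feature space. Heavy-tailed stimuli are not needed.
\end{abstract}

\section*{Introduction}

An orientation map assigns a complex number $z(x)$ to each point of the cortical sheet. Its zeros are the pinwheel centers. If $\Lambda$ is the column spacing, the number of pinwheels per area $\Lambda^2$ is close to $\pi$ in several distantly related mammals, although the maps are not periodic \cite{K10}. The same value is the density of zeros of the complex Gaussian random wave with a single wavelength \cite{BD,WG}. That wave is also the limit of the isotropic many-mode planforms used to account for the data \cite{W05,K08}.

A long-standing proposal is that cortical maps cover the space of stimuli as well as their smoothness allows. The elastic net (EN) of Durbin and Mitchison \cite{DM} expresses this proposal as an energy. Keil and Wolf \cite{KW} tested it by expanding the EN dynamics to cubic order and comparing stripes, rhombic crystals and quasiperiodic planforms. For the usual stimulus ensembles the best of these were stripes and square crystals. The observed statistics appeared only when the fourth moment of the stimuli diverged and the interaction range was very long. They took this as evidence against the coverage--continuity explanation, and they named the joint optimization of several features as an open problem.

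The idea behind dimension reduction, however, is that the stimulus space has many dimensions. Numerical studies have added features \cite{Sw,Re}, but they cannot certify an optimum. Here we solve the many-feature problem near threshold, without truncating the energy and without a list of candidate patterns.

Our starting point is that, for isotropic stimuli, the energy of a map $w$ depends only on its Gram kernel $w(x)\cdot w(x')$. The number of features enters only as a bound on the rank of this kernel. We show that, once the rank is unconstrained, the optimal kernel keeps all Euclidean symmetries of the cortex and has its spectrum on exactly one circle. A generic two-dimensional projection of the optimal map is therefore the random wave. A stability estimate carries this conclusion to finitely many features.

\section*{Results and Discussion}

\subsection*{Model definition and model symmetries}

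We use the EN energy of \cite{KW}, with the orientation plane replaced by a feature space $\R^d$, where $1\le d\le\infty$ and $\R^\infty=\ell^2$. The parameters are the activation range $\sigma$ and the continuity weight $\eta\in(0,1)$. Retinotopy is fixed until Theorem~\ref{t3}. Stimulus positions are uniform, and the stimulus feature vector $\xi$ is standard Gaussian. For $d=2$ this is the Gaussian ensemble of \cite{KW}. For $d=\infty$, $\xi\cdot w$ denotes the isonormal process. Expectation over $\xi$ is written $\E$.

Measure lengths and selectivities in units of $\sigma$, divide the energy by $\sigma^2$, and subtract the energy of the map $w=0$. Put
\[
a=\sigma^{-2},\qquad b=1-\sigma^2,\qquad \varepsilon=a-1=ab,\qquad G(x)=(2\pi)^{-1}e^{-|x|^2/2}.
\]
The coverage cost of $w:\R^2\to\R^d$ at the stimulus position $y$ is
\[
\Phi_y(w)=-\E\ln Z_y(w),\qquad Z_y(w)=\int G(x-y)e^{H(x)}dx,\qquad H(x)=\sqrt a\,\xi\cdot w(x)-\tfrac12|w(x)|^2 .
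\]

To compare periodic and aperiodic maps, we work with energy per unit area. A \emph{state} is a random map $w\in H^1_{\rm loc}(\R^2;\R^d)$ whose law, modulo linear isometries of feature space, is translation invariant, and for which $|w|^2+|\nabla w|^2$ has finite mean. Uniformly translated periodic and quasiperiodic maps are examples. Writing $\av{\cdot}$ for the mean over the state, the energy density is
\begin{equation}\label{energy}
\F[w]=\Big\langle \Phi_y(w)+\frac{a\eta}2|\nabla w(y)|^2\Big\rangle .
\end{equation}
It depends only on the Gram kernel $K_w(x,x')=w(x)\cdot w(x')$.

Orientation occupies a fixed plane of feature space. Because $\F$ is invariant under $O(d)$, each map belongs to a family $\{Ow\}$ of equally good maps. An equivariant learning rule with isotropic initial conditions samples this family uniformly. As in \cite{K10,KW}, we therefore consider statistics over the repertoire of degenerate solutions. We define the \emph{orientation map} of a state as
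\begin{equation}\label{readout}
z(x)=\zeta_1\cdot w(x)+i\,\zeta_2\cdot w(x),
\end{equation}
where $\zeta_1,\zeta_2$ are independent standard Gaussian vectors. For $2\le d<\infty$, this differs from the projection of a uniformly rotated map $Ow$ only by a constant invertible $2\times2$ matrix. The two maps thus have the same pinwheels. After division by $\sqrt d$, the matrix tends to the identity as $d\to\infty$.

\subsection*{The optimal map}

The unselective map $w=0$ loses linear stability at
\[
\sigma^*(\eta)=\sqrt{1-\eta+\eta\ln\eta},\qquad k_c=\sqrt{\ln(1/\eta)},
\]
where $k_c$ is the critical wave number in our units \cite{KW}. Small $\eta$ corresponds to an interaction range that is long compared with the column spacing.

For $q,k>0$, the \emph{Bessel map} $w_*$ sends $x$ to the function $p\mapsto\sqrt q\,(\cos p\cdot x,\ \sin p\cdot x)$ on the circle $|p|=k$, regarded as an element of $L^2$ of the uniform probability measure. Its Gram kernel is
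\[
K_*(x,x')=q\,J_0(k|x-x'|).
\]

\begin{theorem}\label{t1}
For every $\eta\in(0,1)$ there are $\delta>0$ and $\sigma_0<\sigma^*$ with the following property. For $\sigma_0<\sigma<\sigma^*$ there are $q\in(0,\delta^2)$ and $k>0$, with $q\to0$ and $k\to k_c$ as $\sigma\uparrow\sigma^*$, such that:
\begin{itemize}
\item[(a)] Every state with $|w|\le\delta$, in any dimension, satisfies $\F[w]\ge\F[w_*]$. Equality holds if and only if $K_w=K_*$ almost surely.
\item[(b)] If $\eta\le\eta_0$, where $\eta_0>0$ is an absolute constant, the same holds for all states.
\end{itemize}
\end{theorem}

We call a state \emph{admissible} if $|w|\le\delta$, or if $\eta\le\eta_0$. The bound $\delta$ stays fixed as $\sigma\uparrow\sigma^*$, so it is not active at the optimum.

By \eqref{readout}, the orientation map of $w_*$ has independent Gaussian real and imaginary parts with covariance $K_*$. This is the \emph{monochromatic random wave}. It has $k^2/4\pi$ zeros per unit area \cite{BD}. With $\Lambda=2\pi/k$, its pinwheel density is exactly $\pi$ throughout the parameter interval. Since $K_*$ decays at large distances, no periodic or quasiperiodic map is optimal.

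\subsection*{Finitely many features}

The kernel $K_*$ has infinite rank, so for finite $d$ the excess energy
\[
\Delta=\F[w]-\F[w_*]
\]
of an admissible state is positive. Energy does not control zeros in places where the whole feature vector is nearly zero. We therefore count pinwheels in the \emph{selective region} $\{|w|^2\ge q/2\}$. Let $\rho$ be their number per area $\Lambda^2$, averaged over the plane. It is a random variable that depends on the map and on $\zeta_1,\zeta_2$.

\begin{theorem}\label{t2}
Fix $\eta$ and $\sigma$ as in Theorem~\ref{t1}. There is a constant $C$, independent of $d$, such that the following hold for $2\le d<\infty$.
\begin{itemize}
\item[(a)] Some smooth admissible state in $\R^d$ has $\Delta\le C^d/d!$.
\item[(b)] For every admissible $C^1$ state in $\R^d$ with $\Delta\le1$, the selective region has area fraction at least $1-C\Delta$. The mean of $\rho$ differs from $\pi$ by at most $C\sqrt\Delta$.
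\item[(c)] Along any sequence of such states with $\Delta\to0$, the orientation map converges in law in $H^1_{\rm loc}$ to the monochromatic random wave, and $\rho\to\pi$ in $L^1$.
\end{itemize}
\end{theorem}

Thus any $C^1$ minimizer in dimension $d$ has mean pinwheel density $\pi+O(\sqrt{C^d/d!})$. Part (c) shows that the density is close to $\pi$ for most individual maps, and not only on average.

\subsection*{Retinotopic distortions and other stimulus ensembles}

To let retinotopy vary, regard $w$ as a function of visual position $x$, and let $x+\psi(x)$ be the corresponding cortical position. We require that $(w,\nabla\psi)$ be jointly translation invariant and that $\psi$ grow sublinearly. Let $\mathcal J=\det(1+\nabla\psi)$. The EN energy with retinotopic stiffness $\eta_r$ is obtained by inserting the factor $\mathcal J(x)$ in $Z_y$ and replacing the gradient term in \eqref{energy} by
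\[
\frac a2\,\mathcal J\Big(\eta\,|\nabla w\,(1+\nabla\psi)^{-1}|^2+\eta_r\,|(1+\nabla\psi)^{-1}-1|^2\Big).
\]

\begin{theorem}\label{t3}
Let $\eta\in(0,1)$. The constants $\delta$ and $\sigma_0$ can be chosen so that the following also hold for $\sigma_0<\sigma<\sigma^*$.
\begin{itemize}
\item[(a)] Let $\eta_r$ exceed a constant depending on $\eta$. Among states with $|w|\le\delta$ and $|\nabla\psi|\le\delta$, the minimizers are exactly those with $K_w=K_*$ and $\nabla\psi=0$.
\item[(b)] Keep retinotopy fixed. In each finite dimension $d$, replace the law of $\xi$ by a rotation-invariant law, with $\E(|\xi|/\sqrt d-1)^2\to0$ as $d\to\infty$. Consider $C^1$ states with $|w|\le\delta$ whose energies are within $o(1)$ of the infimum under this bound. Then the conclusions of Theorem~\ref{t2}(c) hold as $d\to\infty$.
\end{itemize}
\end{theorem}

Part (b) includes stimuli that are uniform on a sphere or in a ball. These are the high-dimensional versions of the circular and uniform ensembles of \cite{KW}.

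\subsection*{Short interaction range}

The amplitude bound in Theorem~\ref{t1}(a) cannot be removed for all $\eta$. In two dimensions a thin spike costs little gradient energy, and at short range such spikes pay for themselves.

\begin{proposition}\label{p4}
If $\eta$ is close enough to $1$, and then $\sigma$ is close enough to $\sigma^*$, a periodic array of spikes in a single feature has lower energy than both $w_*$ and the unselective map.
\end{proposition}

\section*{Discussion}

\subsection*{Summary}
Near threshold, the EN with an unconstrained number of isotropic Gaussian features has a single optimal geometry. The cortex is embedded homogeneously and isotropically in a sphere of feature space, with one wavelength. This embedding is the global optimum at long interaction range, and the optimum among small-amplitude maps at every range. The number $\pi$ arises because the mean number of pinwheels in a random plane measures the area of the embedded sheet.

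\subsection*{Comparison to previous studies}
Our results do not contradict the planform comparison of Keil and Wolf \cite{KW}, which concerns kernels of rank two. They show that its negative conclusion depends on this restriction. In the models of \cite{W05,K08,K10}, the number of active modes grows with the range of a suppressive interaction. Here the modes are supplied by the feature dimensions, and Theorem~\ref{t1}(a) needs no long range. Gaussian fields have previously been used to describe the early phase of map development \cite{WG} and as a statistical model of maps \cite{Af}. Here the Gaussian field is derived from an optimum.

Several ideas in the proof come from elsewhere. Optimizing over Gram kernels and using symmetry is familiar from similarity-matching networks \cite{Se}. We differentiate in the kernel by the Gaussian interpolation of spin glass theory \cite{Ta}. Counting zeros by area is the method of Edelman and Kostlan \cite{EK}. Song \cite{So} found a related phenomenon for harmonic maps, where minimizers in high-dimensional spheres approach a homogeneous surface in Hilbert space. Exact global minimizers of other isotropic nonlocal energies have been shown to be periodic stripes \cite{DR,Rg}.

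\subsection*{Limits of the analysis}
We have not computed $\eta_0$, $\delta$ or $\sigma_0$, and we make no claim far from threshold or about convergence of the learning dynamics. For finite $d$ we determine the statistics of minimizers up to the stated errors, but not the minimizers themselves. Isotropy of the stimuli is used in an essential way, because it makes the orientation plane generic. Special planes behave differently. For example, the nearly optimal map in the proof of Theorem~\ref{t2}(a) has coordinate planes that carry pinwheel-free stripes.

\section*{Conclusions}
The failure of the two-feature elastic net does not rule out a coverage--continuity explanation of pinwheel statistics. With many isotropic features, and in the regimes stated above, the same energy selects the monochromatic random wave. The relevant empirical question is whether orientation can be regarded as a generic plane in a larger space of comparably weighted features.

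\section*{Methods}

\subsection*{Notation}
For a stationary field $f$, put $\|f\|=\av{|f|^2}^{1/2}$. We write $\nu(f)$ for the integral of $f$ against a measure $\nu$, and $G_y$ for the measure $G(x-y)dx$. Put $G^{(2)}=G*G$. The spectral measure $\mu$ of a state is defined by $\av{K_w(x,x')}=\int e^{ip\cdot(x-x')}d\mu(p)$. Set
\[
\kappa=k^2,\qquad t=e^{-\kappa},\qquad \lambda=|p|^2-\kappa,\qquad \ell(p)=t(e^{-\lambda}-1+\lambda).
\]
Elementary inequalities for the exponential give
\begin{equation}\label{ell}
\ell\ge\tfrac t3\min(\lambda^2,|\lambda|),\qquad \ell\ge\big(e^{-|p|^2/2}-\sqrt t\,\big)^2 .
\end{equation}
For a bounded state let $F=K_w-K_*$ and $D(x)=F(x,x)$. We measure its distance from $w_*$ by
\[
V=\int\ell\,d\mu,\qquad X_y=G_y\otimes G_y(F^2),\qquad X=\av{X_y}=\int G^{(2)}(x)\av{F(0,x)^2}dx .
\]
By \eqref{ell}, the field $n=G*w-\sqrt t\,w$ satisfies $\|n\|^2\le V$.

Finally, $\varphi$ denotes the Gaussian kernel with Fourier transform $\hat\varphi(p)=e^{-\sqrt\eta\,\lambda/2}$. Convolution with $\varphi$ fixes $w_*$.

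\subsection*{Expansion of the energy in the Gram kernel}

The activity pattern evoked by a stimulus is the probability measure $\nu=Z_y^{-1}e^{H}G_y$. For a symmetric kernel $F$ with diagonal $D$, put $h(x)=\nu(F(x,\cdot))$ and
\begin{equation}\label{Q}
\Q_\nu(F)=\nu\otimes\nu(F^2)-4\nu(h^2)+3\nu(h)^2+2b\Cov_\nu(h,D)-\tfrac{b^2}2\Var_\nu(D).
\end{equation}

\begin{lemma}\label{interp}
Let $w_0,w_1$ be bounded maps, $F=K_{w_1}-K_{w_0}$, and $w_\tau=(\sqrt{1-\tau}\,w_0,\sqrt\tau\,w_1)$. With $\nu$ the activity pattern of $w_\tau$,
\[
\frac{d}{d\tau}\Phi_y(w_\tau)=\tfrac12\E\big[a\,\nu\otimes\nu(F)-\varepsilon\,\nu(D)\big],\qquad
\frac{d^2}{d\tau^2}\Phi_y(w_\tau)=\tfrac{a^2}2\,\E\,\Q_\nu(F).
\]
If $|w_\tau|\le\delta\le1$, the density of $\E\,\nu^{\otimes4}$ with respect to $G_y^{\otimes4}$ is $1+O(\delta)$ uniformly. The constant depends only on an upper bound for $a$.
\end{lemma}

\begin{proof}
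By Jensen's inequality, $Z_y$ has bounded moments of every positive and negative order. This justifies the differentiations below. The field $H$ is Gaussian, with mean $-K_{w_\tau}(x,x)/2$ and covariance $aK_{w_\tau}$. By Gaussian integration by parts, $d/d\tau$ acts under $\E$ as the constant-coefficient operator
\[
\frac a2\iint F(x,x')\frac{\delta^2}{\delta H(x)\,\delta H(x')}-\frac12\int D(x)\frac{\delta}{\delta H(x)} .
\]
The derivatives of $\ln Z_y$ are cumulants of $\nu$. One application gives the first formula.

Let $F^c(x,x')=F(x,x')-h(x)-h(x')+\nu(h)$, with diagonal $D^c$. Two applications to $\ln Z_y$ give
\[
\tfrac{a^2}4\big[\Var_\nu D^c-2\,\nu\otimes\nu((F^c)^2)\big]-\tfrac a2\Cov_\nu(D^c,D)+\tfrac14\Var_\nu D
=\Var_\nu\big(\tfrac\varepsilon2D-ah\big)-\tfrac{a^2}2\,\nu\otimes\nu((F^c)^2).
\]
Since $\nu\otimes\nu((F^c)^2)=\nu\otimes\nu(F^2)-2\nu(h^2)+\nu(h)^2$, this equals $-\frac{a^2}2\Q_\nu(F)$.

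The density in the last assertion is $\E\exp(\sum_{j\le4}H(x_j)-4\ln Z_y)$. We have $G_y(H)\le\ln Z_y\le Z_y-1$. Hence the exponent is $O(\delta)$ in $L^2$ and has bounded exponential moments.
\end{proof}

Write $\Phi_y'[F]$ for the first derivative in Lemma~\ref{interp} at $w_0=w_*$ and $\tau=0$. Define the remainder
\[
R_y(w)=\Phi_y(w)-\Phi_y(w_*)-\Phi'_y[K_w-K_*].
\]
The form $\Q_\nu$ is a combination of $\nu^{\otimes4}$-integrals of products of two factors, each of the type $F(x_i,x_j)$ with $i\ne j$ or $bD(x_i)$. For $|w|\le\delta$ and $q\le\delta^2$, Taylor's formula therefore gives
\begin{equation}\label{taylor}
R_y(w)=\tfrac{a^2}4\Big[\Q_{G_y}(F)+O(\delta)\big(X_y+b^2G_y(D^2)\big)\Big].
\end{equation}

\subsection*{The Bessel branch}

Let $\Theta(p)=\E|\nu(e^{ip\cdot x})|^2$, where $\nu$ is the activity pattern of $w_*$. This is a radial function. For every bounded state,
\[
\Big\langle\Phi'_y[K_w]+\frac{a\eta}2|\nabla w|^2\Big\rangle=\int L\,d\mu,\qquad L(p)=\frac a2\big(\Theta(p)+\eta|p|^2-b\big).
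\]

\begin{lemma}\label{branch}
For $\sigma<\sigma^*$ close to $\sigma^*$, one can choose $q>0$ and $k$ so that $q\to0$, $k\to k_c$ and $L=(1+o(1))\frac a2\ell$, uniformly in $p$, as $\sigma\uparrow\sigma^*$.
\end{lemma}

\begin{proof}
Regard $L$ as a function of $|p|$. We solve $L(k)=L'(k)=0$ for $(q,k)$.

After rescaling $x$ by $k$, the parameter $k$ appears only in the window $G$ and in the plane wave. Thus $\Theta$ is smooth in $(\sqrt q,k,\sigma,p)$. It is even in $\sqrt q$, so it extends smoothly across $q=0$, where it equals $e^{-|p|^2}$.

At $q=0$ we have $L(k_c)=\frac a2(\sigma^2-\sigma^{*2})$, $L'(k_c)=0$ and $L''(k_c)>0$. By Lemma~\ref{interp}, at $q=0$,
\[
\partial_qL(k)=\frac{a^2}2\Q_{G_0}\big(J_0(k|x-x'|)\big)
=\frac{a^2t^2}{4\pi}\int_0^{2\pi}\big(e^{2\kappa\cos\theta}-4e^{\kappa\cos\theta}+3\big)d\theta .
\]
This is positive, because $\cosh2s-4\cosh s+3=2(\cosh s-1)^2$. The Jacobian of the two equations is therefore triangular and invertible. The implicit function theorem gives a solution with $q\sim c(\sigma^{*2}-\sigma^2)$, where $c>0$.

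Both $L$ and $\ell$ vanish to second order at $k$. By the last assertion of Lemma~\ref{interp}, and because $t\to\eta$, the second derivative of $L-\frac a2\ell$ tends to zero uniformly. Thus $|L-\frac a2\ell|\le o(1)(|p|-k)^2$. Finally, $\ell\ge c(|p|-k)^2$ by \eqref{ell}.
\end{proof}

From now on $q$ and $k$ have these values. Since $L$ vanishes on the spectrum of $w_*$, every bounded state satisfies
\begin{equation}\label{split}
\Delta=\int L\,d\mu+\av{R_y(w)} .
\end{equation}

\subsection*{Stability at small amplitude: proof of Theorem~\ref{t1}(a)}

Let $|w|\le\delta$ and $q\le\delta^2$, and put $W=V+X$. Constants in this subsection depend only on $\eta$, for $\sigma$ near $\sigma^*$. The form $\Q$ has terms of both signs. We show that its spatial average is positive, up to errors controlled by $V$.

\paragraph{Step 1: Reduction to the circle.}
For a symbol $m(p,p')$, let $F_m(x)$ be the value of $m(-i\nabla_x,-i\nabla_{x'})F(x,x')$ at $x'=x$. Define a scalar field and a sequence of tensor fields by
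\[
S=F_m\ \text{ for }\ m=e^{-(|p|^2+|p'|^2)/2},\qquad S_j=F_m\ \text{ for }\ m=(ip')^{\otimes j}e^{-|p'|^2}.
\]
Write $f\approx g$ if $\|f-g\|\le C\delta\sqrt V$. We use two rules.

First, the operator $G*{}-\sqrt t$, applied to one argument of $F$, annihilates $K_*$ and replaces one factor $w$ by $n$. Hence $D\approx S/t$. Likewise, the symbol of $S_j$ may be multiplied by $t^{-1/2}e^{-|p|^2/2}$, which makes it a Schwartz function.

Second, if $m$ is Schwartz and $m(p,p')+m(p',p)$ vanishes on the torus $|p|=|p'|=k$, then $F_m\approx0$. Indeed, $F$ is symmetric, so we may symmetrize $m$. Taylor's formula in polar coordinates near the torus, and division away from it, give
\[
m=\Pi(p)\,m_1+\Pi(p')\,m_2,\qquad \Pi(p)=\frac{|p|^2-\kappa}{1+|p|^2},
\]
with Schwartz functions $m_1,m_2$. The kernel $K_*$ contributes nothing. Each remaining term integrates $(\Pi w)(x_1)\cdot w(x_2)$ against an $L^1$ kernel, and $\|\Pi w\|^2\le CV$ by \eqref{ell}.

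These rules give
\begin{equation}\label{rel}
S_0\approx S,\qquad S_1\approx\tfrac12\nabla S,\qquad \tr S_4\approx-\kappa S_2,\qquad \tr\tr S_4\approx\kappa^2S .
\end{equation}

On the torus, the sum $P=p+p'$ determines the unordered pair $\{p,p'\}$ when $P\neq0$. The pair is $P/2\pm\vartheta P^\perp$, with $\vartheta^2=\kappa/|P|^2-1/4$. The tensor
\[
T_j(P)=\tfrac12\big[(P/2+\vartheta P^\perp)^{\otimes j}+(P/2-\vartheta P^\perp)^{\otimes j}\big]
\]
is a polynomial in $P$ and $\vartheta^2$. It is therefore real and smooth for all $P\ne0$. With $s=|P|^2/2$,
\[
|T_j|^2=\tau_j(s):=\tfrac12\big(\kappa^j+(s-\kappa)^j\big)\ge0 .
\]
Let $\chi_1(P)$ be a smooth Fourier multiplier that vanishes near $0$ and equals $1$ at infinity. The two rules give
\begin{equation}\label{Tj}
\chi_1S_j\approx i^j\chi_1T_jS .
\end{equation}

\paragraph{Step 2: The averaged form.}
Let $G^{(\tau)}$ be the Gaussian density of variance $\tau$. The Hermite expansion of a bounded function $f$ gives
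\[
\int f^2G^{(\tau)}=\sum_{j\ge0}\frac{\tau^j}{j!}\,|\nabla^j(G^{(\tau)}*f)(0)|^2 .
\]
Apply this with $\tau=2$ to $F(0,\cdot)$, and with $\tau=1$ to $G*F(0,\cdot)$. For $\nu=G_y$, stationarity yields
\begin{equation}\label{herm}
X=\sum_j\frac{2^j}{j!}\|S_j\|^2,\qquad \av{\nu(h^2)}=\sum_j\frac1{j!}\|S_j\|^2 .
\end{equation}
Also $\nu(h)=S(y)$ and $\av{\nu(hD)}=\av{DS_0}$.

By \eqref{herm}, each field in \eqref{rel} and \eqref{Tj} has norm $O(\sqrt W)$, and so does $D$. Replacing one of them by an equivalent field changes a quadratic expression by $O(\delta W)$.

Let $\varpi(dP)$ be the spectral measure of $S$, including any atom at $0$, and put $\beta=b/t$. Averaging \eqref{Q} gives
\begin{equation}\label{avQ}
\av{\Q_{G_y}(F)}=\sum_{j\ge3}\frac{2^j-4}{j!}\|S_j\|^2+\int\Upsilon(s)\,d\varpi+O(\delta W),
\end{equation}
where
\[
\Upsilon(s)=-s+2\beta(1-e^{-s})-\tfrac{\beta^2}2(1-e^{-2s}).
\]
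Here the term $j=0$ has cancelled against $3\nu(h)^2$, the term $j=1$ has produced $-s$, and the term $j=2$ is zero.

\paragraph{Step 3: Positivity.}
Summing the exponential series and using $\beta=(1-\sigma^2)e^\kappa$, we obtain the identity
\begin{align}
\Upsilon(s)+\sum_{j\ge3}\frac{2^j-4}{j!}\tau_j(s)
&=\tfrac12\big(e^{2\kappa}+e^{2(s-\kappa)}\big)-2\big(e^\kappa+e^{s-\kappa}\big)+3+2\beta(1-e^{-s})-\tfrac{\beta^2}2(1-e^{-2s})\notag\\
&=\tfrac12\big(2\cosh(s-\kappa)-2-\sigma^2e^{\kappa-s}\big)^2+\sigma^2e^{2\kappa}\big((1-t)^2-\tfrac12\sigma^2\big).\label{sos}
\end{align}
Because $\ln(1/\eta)\ge1-\eta$, we have $\sigma^{*2}\le(1-\eta)^2$. The last term in \eqref{sos} is therefore bounded below by a positive constant near threshold, for every $\eta\in(0,1)$.

The series has nonnegative terms and converges locally uniformly, and $\tau_3$ grows cubically. So there is $N\ge4$ such that the left side of \eqref{sos}, truncated at $j=N$, is at least $c(1+s)$ for all $s\ge0$.

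Choose smooth multipliers with $\chi_0^2+\chi_1^2=1$. Take $\chi_0=1$ near $0$, with support so small that $|\Upsilon|\le\kappa^4/16$ on it. Split $\|S_j\|^2=\|\chi_0S_j\|^2+\|\chi_1S_j\|^2$ in \eqref{avQ}. For the $\chi_1$ part, use \eqref{Tj} for $3\le j\le N$. For the $\chi_0$ part, keep only $j=4$. By \eqref{rel}, that term is at least $\frac{\kappa^4}8\int\chi_0^2\,d\varpi-C\delta W$. We conclude that
\[
\av{\Q_{G_y}(F)}\ge c\int(1+s)\,d\varpi-C\delta W .
\]
Since $\Upsilon\ge-C(1+s)$, equation \eqref{avQ} also gives
\[
\av{\Q_{G_y}(F)}\ge\frac12\sum_{j\ge3}\frac{2^j}{j!}\|S_j\|^2-C\int(1+s)\,d\varpi-C\delta W .
\]
The terms $j=0,1,2$ of $X$ are controlled by $\int(1+s)\,d\varpi$ and $\|S_4\|^2$ through \eqref{rel}. A suitable convex combination of the two bounds gives $\av{\Q_{G_y}(F)}\ge cX-C\delta W$.

Now combine \eqref{taylor}, \eqref{split} and Lemma~\ref{branch}. Fix $\delta$ small, and then $\sigma_0$ close to $\sigma^*$. We obtain
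\begin{equation}\label{stabA}
\Delta\ge c\,(V+X).
\end{equation}
If $\Delta=0$, then $X=0$ and $K_w=K_*$. The converse holds because $\F$ depends only on the Gram kernel. \qed

\subsection*{Global optimality at long range: proof of Theorem~\ref{t1}(b)}

In this subsection $c$ and $C$ are absolute constants. We fix a small absolute constant $\delta$, which need not equal the one in part (a), and then take $\eta$ small. We choose $\sigma$ so close to $\sigma^*$ that
\[
q\le\eta^8,\qquad \eta/2\le t\le2\eta,\qquad a\le2,\qquad L\ge(1-\eta)\tfrac a2\ell .
\]
Let $B=(\ln(1/\eta))^{3/4}$, and write $f\lesssim g$ for $f\le e^{CB}g$. The factor $e^{CB}$ grows more slowly than any power of $1/\eta$, while $e^{-B^2/64}$ decays faster than any power of $\eta$. In particular $\varepsilon,b,t\lesssim\eta$.

Let $w$ be any state. Let $u$ and $v$ be its radial projections onto the balls of radius $\delta$ and $B$. From here on, $F$, $D$, $X_y$ and $X$ refer to $u$, while $V$ and $n$ refer to $v$. Put $W=V+X$ and
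\[
A=\{x:|w(x)|>\delta\},\qquad\alpha_y=G_y(A),\qquad \alpha=\av{\alpha_y},\qquad \Gamma=\av{|\nabla w|^2-|\nabla v|^2}\ge0 .
\]
As in \eqref{split},
\begin{equation}\label{splitB}
\Delta\ge(1-\eta)\tfrac a2V+\tfrac{a\eta}2\Gamma+\av{\tilde R_y},\qquad \tilde R_y=\Phi_y(w)-\Phi_y(w_*)-\Phi_y'[K_v-K_*].
\end{equation}
By Lemma~\ref{interp}, every bounded kernel $F'$ with diagonal $D'$ satisfies
\begin{equation}\label{lin}
\Phi_y'[F']=\tfrac a2G_y\otimes G_y(F')-\tfrac\varepsilon2G_y(D')+O(\eta^4)\big(G_y\otimes G_y(|F'|)+G_y(|D'|)\big).
\end{equation}

\paragraph{Step 1: Large amplitudes are controlled by $W$ and $\Gamma$.}
We claim that
\begin{equation}\label{budget}
\alpha+\|D\|^2+\big\||v|^2-q\big\|^2\lesssim\eta^{-1/2}W,\qquad \av{|\nabla w|^2\,1_A}\lesssim\Gamma+\eta^{-1}W .
\end{equation}
We have $|1-\hat\varphi|^2\le C\min(1,\eta\lambda^2)$. Together with \eqref{ell}, this gives
\[
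\|v-\varphi*v\|^2\lesssim\eta^{-1/2}V,\qquad \|\nabla(v-\varphi*v)\|^2\lesssim\eta^{-1}V .
\]
Also $\varphi\le C\eta^{-1/2}G^{(2)}$. Hence $f(x)=\int\varphi(x-x')|F(x,x')|dx'$ satisfies $\|f\|^2\le C\eta^{-1/2}X$.

Since $v$ is a multiple of $u$, we have $|u(x)\cdot v(x')|\le(B/\delta)(|F(x,x')|+q)$. On $A$ it follows that
\[
\delta^2\le u\cdot v\le\delta|v-\varphi*v|+(B/\delta)(f+2q).
\]
Chebyshev's inequality now bounds $\alpha$.

Next, $|D|\le\delta|u-\varphi*u|+f$ and $\|u-v\|^2\le B^2\alpha$. These bound $D$, and hence $|v|^2-q$. Finally,
\[
\av{|\nabla w|^21_A}\le\Gamma+2\|\nabla(v-\varphi*v)\|^2+2\alpha\sup|\nabla\varphi*v|^2,
\]
and $\sup|\nabla\varphi*v|^2\lesssim\eta^{-1/2}$. This proves \eqref{budget}.

\paragraph{Step 2: Spikes.}
Let $Y_y$ be the part of the integral $Z_y(w)$ taken over $\{|w|>B\}$, so that $Z_y(w)\le Z_y(v)+Y_y$. We claim that every random variable $U(\xi)\ge0$ satisfies
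\begin{equation}\label{spike}
\E\big[U\,Y_y^{1/8}\big]\le Ce^{-B^2/64}(\E U^4)^{1/4}N_y,\qquad N=g_0*\big((1+|\nabla w|^2)1_A\big),
\end{equation}
for a fixed integrable kernel $g_0$. By \eqref{budget}, $\av{N_y}\lesssim\Gamma+\eta^{-1}W$. In particular, the energy of every state is finite.

Let $g=w-u$, so that $|\nabla g|\le|\nabla w|1_A$. For a disc $Q$, let $\bar g$ be the mean of $g$ on $Q$, and let $E_Q=\int_Q|\nabla g|^2$. Trudinger's inequality \cite{Tr}, applied to the scalar function $|g-\bar g|$ and combined with Poincar\'e's inequality, gives
\[
\int_Q\exp\big(c_1|g-\bar g|^2/E_Q\big)\le C|Q| .
\]
The constants do not depend on $d$ or $Q$.

Around each point take the largest disc of radius at most $1$ with $E_Q\le c_1/8$. By Besicovitch's covering theorem, a countable subfamily covers the plane with bounded overlap. On such a disc write $w=\bar g+f$, so that $|w|^2\ge\frac23|\bar g|^2-2|f|^2$. Let $Q'=Q\cap\{|w|>B\}$. Then
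\[
Y_Q:=\int_{Q'}e^H\le e^{-B^2/8}\,e^{\sqrt a\,\xi\cdot\bar g-|\bar g|^2/4}\,I_Q,\qquad I_Q=\int_{Q'}e^{\sqrt a\,\xi\cdot f+|f|^2}.
\]
Since $a\le2$, we have $\E\exp\big(\frac14(\sqrt a\,\xi\cdot\bar g-|\bar g|^2/4)\big)\le1$. H\"older's inequality with exponents $4,2,4$ gives
\[
\E[UY_Q^{1/8}]\le e^{-B^2/64}(\E U^4)^{1/4}(\E I_Q)^{1/8},\qquad \E I_Q\le C\int_{Q'}e^{4|g-\bar g|^2}\le C .
\]

We next show that $(\E I_Q)^{1/8}\le C(E_Q+|Q\cap A|)$. This is immediate if $E_Q=c_1/8$ or $|Q\cap A|\ge\pi/2$. Otherwise $Q$ is a unit disc, and $g$ vanishes on half of it. Poincar\'e's inequality then gives $|\bar g|\le C$, so $|g-\bar g|\ge1$ on $Q'$. Trudinger's inequality yields $\E I_Q\le Ce^{-c_1/(2E_Q)}\le CE_Q^8$, as required.

Finally, $Y_y^{1/8}\le\sum_Q\sup_{x\in Q}G(x-y)^{1/8}\,Y_Q^{1/8}$. Summing gives \eqref{spike}, with $g_0(x)=\sup_{|x'-x|\le2}G(x')^{1/8}$.

\medskip
Call $y$ \emph{good} if $\alpha_y\le\eta^{3/4}$ and $|v(y)|\le\eta^{1/8}$, and \emph{bad} otherwise. In Steps 3 and 4 we prove, for good and bad $y$ respectively, that
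\begin{equation}\label{goal}
\tilde R_y\ge cX_y-\tfrac a2\big(1-cB^{-2}\big)|n(y)|^2-\mathrm{err}_y,\qquad \av{\mathrm{err}_y}\lesssim\eta^{1/8}W+\eta^2\Gamma .
\end{equation}
Both steps use the operator $M=G_y(u\otimes u)$. Its Hilbert--Schmidt norm satisfies $\big||M|-\sqrt{X_y}\big|\le q$. We also use $\ln(1+x)\le8x^{1/8}$.

\paragraph{Step 3: Good positions.}
We pass from $w$ to $v$, then from $v$ to $u$, and then apply \eqref{taylor}.

The set $A^c$ has $G_y$-measure at least $1/2$. By Jensen's inequality, $U=Z_y(v)^{-1/8}$ therefore has a bounded fourth moment. So \eqref{spike} gives
\[
\Phi_y(w)\ge\Phi_y(v)-Ce^{-B^2/64}N_y .
\]

The inequality $\ln x\le x-1$ gives
\[
\Phi_y(v)-\Phi_y(u)\ge-\int_A\big[\Psi(v(x))-\Psi(u(x))\big]G_y(dx),\qquad
\Psi(\omega)=\E\frac{e^{\sqrt a\,\xi\cdot\omega-|\omega|^2/2}}{Z_y(u)} .
\]
Let $|\omega|\le B$ and $m=G_y(u)$. Shifting $\xi$ by $\sqrt a\,\omega$ shows that $\Psi(\omega)=e^{\varepsilon|\omega|^2/2}\,\E[1/Z']$, where
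\[
Z'=G_y\big(f\,e^{\sqrt a\,\xi\cdot u-a|u|^2/2}\big),\qquad f=e^{\varepsilon|u|^2/2+a\,\omega\cdot u}.
\]
Since $G_y((\omega\cdot u)^2)\le B^2|M|$, Taylor expansion of $f$ gives
\[
|\E Z'-1|\lesssim\eta+|m|+|M|,\qquad G_y((f-1)^2)\lesssim\eta^2+|M| .
\]
Moreover,
\[
\Var Z'=G_y\otimes G_y\big((f\otimes f)(e^{aK_u}-1)\big)\lesssim|G_y(fu)|^2+|M|^2,
\]
and $|G_y(fu)-m|\le|M|^{1/2}G_y((f-1)^2)^{1/2}$. Since $\E Z'^{-2}\lesssim1$, it follows that
\[
|\Psi(\omega)-1|\lesssim\eta+|m|+\sqrt{X_y}.
\]

By \eqref{lin}, $|\Phi'_y[K_v-K_u]|\lesssim\alpha_y(\eta+|m|+\alpha_y)$. At a good position $u(y)=v(y)$, so
\[
|m-\sqrt t\,u(y)|\le|n(y)|+B\alpha_y,\qquad |m|\lesssim|n(y)|+\eta^{5/8}.
\]
Altogether,
\begin{equation}\label{good}
R_y(u)-\tilde R_y\lesssim\alpha_y\big(\eta^{5/8}+|n(y)|+\sqrt{X_y}\big)+e^{-B^2/64}N_y .
\end{equation}

For small $\delta$, \eqref{Q} and \eqref{taylor} give $R_y(u)\ge cX_y-CG_y(h^2)-Cb^2G_y(D^2)$. Here
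\[
h(x)=\sqrt t\,F(x,y)+u(x)\cdot\big(m-\sqrt t\,u(y)\big).
\]
Therefore
\[
R_y(u)\ge cX_y-C\delta^2|n(y)|^2-C\big[t\,G_y(F(\cdot,y)^2)+B^2\alpha_y^2+b^2G_y(D^2)\big].
\]
We choose $\delta$ so that $C\delta^2\le1/4$.

It remains to average the errors over good positions. Since $G\le2G^{(2)}$, we have $\av{G_y(F(\cdot,y)^2)}\le2X$. Using \eqref{budget} and $\alpha_y\le\eta^{3/4}$, the bracket has mean $\lesssim\eta^{1/4}W$. In \eqref{good}, the Cauchy--Schwarz inequality bounds the mean of $\alpha_y(|n|+\sqrt{X_y})$ by $2\eta^{3/8}\sqrt{\alpha W}\lesssim\eta^{1/8}W$. The other terms are covered directly by \eqref{budget}. This proves \eqref{goal} at good positions.

\paragraph{Step 4: Bad positions.}
By \eqref{budget} and Chebyshev's inequality, the probability that $y$ is bad is $\lesssim\eta^{-5/4}W$.

We have $\ln Z_y(w)\le\ln(Z_y(v)+\eta^4)+8\eta^{-1/2}Y_y^{1/8}$. Write
\[
Z_y(v)+\eta^4=Z_0\,\tilde Z,\qquad \tilde Z=\int e^{\xi\cdot\omega-|\omega|^2/2}\gamma(d\omega),\qquad Z_0=G_y(e^{\varepsilon|v|^2/2})+\eta^4 .
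\]
The probability measure $\gamma$ is the image of $e^{\varepsilon|v|^2/2}G_y$ under $\sqrt a\,v$, plus an atom of mass $\eta^4$ at $0$, divided by $Z_0$. It dominates half the image of $G_y$. Its mean $\bar\omega$ satisfies
\[
\ln Z_0+|\bar\omega-\sqrt a\,G_y(v)|\lesssim\eta\,G_y(|v|^2)+\eta^4 .
\]

For any positive test function $\theta(\xi)$, Jensen's inequality gives $-\E\ln\tilde Z\ge\E\ln\theta-\ln\E[\theta\tilde Z]$. We make two choices.

For $\theta=e^{-\omega_0\cdot\xi}$ we have $\E[\theta\tilde Z]=e^{|\omega_0|^2/2}\gamma(e^{-\omega_0\cdot\omega})$. Since $|\omega|^2\le2B^2$, Hoeffding's lemma and optimization over $\omega_0$ give
\[
-\E\ln\tilde Z\ge\frac{|\bar\omega|^2}{2(1+2B^2)} .
\]

For $\theta=e^{-\xi\cdot M'\xi/2}$ with $M'=M/8$, Gaussian integration gives
\begin{align*}
-\E\ln\tilde Z&\ge\tfrac12\big(\ln\det(1+M')-\tr M'\big)-\ln\gamma\big(e^{-\omega\cdot M'(1+M')^{-1}\omega/2}\big)\\
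&\ge-\frac{|M|^2}{256}+\frac12G_y\big(1-e^{-u\cdot Mu/32}\big)\ \ge\ \frac{|M|^2}{256}.
\end{align*}
Here we used that $\sqrt a\,v$ is a multiple of $u$ by a factor at least $1$, and that $G_y(u\cdot Mu)=|M|^2$.

Average these two bounds and use \eqref{spike} with $U=1$. This gives
\[
\Phi_y(w)\ge cX_y+cB^{-2}|G_y(v)|^2-e^{CB}\big(\eta\,G_y(|v|^2)+\eta^4\big)-\eta^{10}N_y .
\]
Lemma~\ref{interp} gives $|\Phi_y(w_*)|\le Cq$. Together with \eqref{lin}, this yields
\[
\Phi_y(w_*)+\Phi'_y[K_v-K_*]\le\tfrac a2|G_y(v)|^2+CB^2\eta^4 .
\]
Insert $G_y(v)=n(y)+\sqrt t\,v(y)$ and apply Young's inequality with a weight of order $B^{-2}$. We obtain the inequality in \eqref{goal}, with
\[
\mathrm{err}_y\lesssim1_{\{y\text{ bad}\}}\big(\eta\,G_y(|v|^2)+\eta|v(y)|^2+\eta^4\big)+\eta^{10}N_y .
\]
Now write $|v|^2\le q+\big||v|^2-q\big|$. By the Cauchy--Schwarz inequality and \eqref{budget}, the first term has mean
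\[
\lesssim\eta\,(\eta^{-1/2}W)^{1/2}(\eta^{-5/4}W)^{1/2}+\eta^{4-5/4}W\lesssim\eta^{1/8}W .
\]
This completes the proof of \eqref{goal}.

\paragraph{Conclusion.}
Insert \eqref{goal} into \eqref{splitB} and use $\|n\|^2\le V$. For $\eta$ below an absolute constant $\eta_0$,
\begin{equation}\label{stabB}
\Delta\ge cB^{-2}W+\tfrac14\eta\,\Gamma .
\end{equation}
If $\Delta=0$, then $W=0$. By \eqref{budget}, $w=u$ almost everywhere, and $X=0$ gives $K_w=K_*$. \qed

\subsection*{Pinwheel statistics: proof of Theorem~\ref{t2}}

Constants may now depend on $\eta$ and $\sigma$, but not on $d$.

\paragraph{Part (a).}
Let $d'=\lfloor d/2\rfloor$, and let $k_1,\dots,k_{d'}$ have length $k$ and angles $\pi l/d'$, for $1\le l\le d'$. Take
\[
w(x)=\sqrt{q/d'}\,\big(\cos k_l\cdot x,\ \sin k_l\cdot x\big)_{1\le l\le d'} .
\]
Its spectral measure is uniform on a regular $2d'$-gon. Thus $\int L\,d\mu=0$ and $D=0$, and \eqref{taylor} and \eqref{split} give $\Delta\le CX$. The polygon and the circle have the same moments of order below $2d'$. Hence $S_j=0$ for $j<2d'$, while $|S_j|\le2qtk^j$ for all $j$. By \eqref{herm},
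\[
X\le4q^2t^2\sum_{j\ge2d'}\frac{(2\kappa)^j}{j!}\le4q^2\frac{(2\kappa)^{2d'}}{(2d')!},
\]
which proves (a).

\paragraph{Part (b).}
In the setting of Theorem~\ref{t1}(a), put $u=v=w$ and $A=\emptyset$. In both settings let $\bar u=\varphi*u$. We have $(1+|p|^2)|1-\hat\varphi|^2\le C\ell$. So \eqref{stabA}, or \eqref{stabB} with \eqref{budget}, gives
\begin{equation}\label{close}
\av{(1+|\nabla w|^2)1_A}+\|u-\bar u\|^2+\|\nabla w-\nabla\bar u\|^2+X\le C\,(W+\Gamma)\le C\Delta ,
\end{equation}
where $\Gamma=0$ in the first setting.

Furthermore, $K_{\bar u}-K_*=(\varphi\otimes\varphi)*F$. By the Cauchy--Schwarz inequality, every derivative of this kernel satisfies
\begin{equation}\label{smooth}
|\partial^j(K_{\bar u}-K_*)|\le C\sqrt{X_0}
\end{equation}
on bounded sets, with $C$ depending on $j$ and on the set. In particular, the Gram matrix of $(\bar u,\partial_1\bar u,\partial_2\bar u)$ is within $C\sqrt\Delta$ of $\operatorname{diag}(q,q\kappa/2,q\kappa/2)$ in mean square.

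Let $\Xi$ be the sum of this matrix deviation, $1_A$, $|u-\bar u|$ and $|\nabla w-\nabla\bar u|$. Then $\av{\Xi^2}\le C\Delta$. Every point where $\Xi$ is below a small constant $c$ is selective. This gives the bound on the area fraction.

We now use Crofton's formula; see \cite{EK}. A $C^1$ surface in the unit sphere meets a uniformly random subspace of codimension two in $\text{area}/2\pi$ points on average, counted with multiplicity. The area element of $w/|w|$ is
\[
\mathcal A=\frac{|w\wedge\partial_1w\wedge\partial_2w|}{|w|^3}.
\]
Hence the mean of $\rho$ is $\frac{\Lambda^2}{2\pi}\av{\mathcal A\,1_{\rm selective}}$.

Where $\Xi\le c$, we have $|\mathcal A-\kappa/2|\le C\Xi$. Elsewhere, $\mathcal A\,1_{\rm selective}\le|\nabla w|^2/q\le C\Xi^2$, because $\nabla\bar u$ is bounded. The mean of $\rho$ is therefore
\[
\frac{\Lambda^2\kappa}{4\pi}+O(\sqrt\Delta)=\pi+O(\sqrt\Delta).
\]

\paragraph{Part (c).}
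Fix an open square $\Omega$. By \eqref{smooth}, the read-out \eqref{readout} of $\bar u$ converges in law in $C^1(\bar\Omega)$ to the random wave. The difference $w-u$ vanishes off $A$. So \eqref{close} and Poincar\'e's inequality give $w-\bar u\to0$ in $H^1(\Omega)$ in probability. The same holds for the read-out of $w-\bar u$. This proves convergence in law.

To count zeros, append to $w$ one coordinate $\chi(|w|^2)$, where $\chi$ is smooth, positive on $[0,q/2)$ and zero on $[q/2,\infty)$. The new map is bounded away from zero. Its read-out $\tilde z$ equals $z$ on the selective region. Outside that region, $1+|\nabla w|^2\le C\Xi^2$. It follows that $\tilde z$ has the same limit as $z$. By Crofton's formula, the expected number of zeros of $\tilde z$ in $\Omega$ outside the selective region is $O(\Delta)$.

Use a Skorokhod representation of the convergence. The zeros of the random wave are almost surely nondegenerate. Convergence in $H^1$ gives, along subsequences, uniform convergence on almost every small circle around each of them. The winding number then forces a zero of $\tilde z$ inside the circle.

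Let $\rho_\Omega$ be the number of counted pinwheels in $\Omega$, multiplied by $\Lambda^2/|\Omega|$. Let $\rho_\Omega^*$ be the same quantity for the random wave, and let $\mathbf E$ denote expectation over the state and the read-out. We have shown that
\[
\limsup\mathbf E(\pi-\rho_\Omega)_+\le\mathbf E(\pi-\rho^*_\Omega)_+ .
\]
The counted pinwheels form a stationary point process. By the ergodic theorem, $\rho$ is a conditional expectation of $\rho_\Omega$, so $\mathbf E(\pi-\rho)_+\le\mathbf E(\pi-\rho_\Omega)_+$. The random wave is ergodic, because it is Gaussian and its spectral measure has no atoms. Hence $\mathbf E(\pi-\rho^*_\Omega)_+\to0$ as $\Omega$ grows. Thus $\mathbf E(\pi-\rho)_+\to0$. Together with $\mathbf E\rho\to\pi$, this gives $\mathbf E|\rho-\pi|\to0$. \qed

\subsection*{Distortions and other ensembles: proof of Theorem~\ref{t3}}

\paragraph{Part (a).}
Constants depend only on $\eta$. Add $\tau\ln\mathcal J$ to $H$ in the interpolation of Lemma~\ref{interp}. The mean of the first derivative at $\tau=0$ gains the term $-\av{\ln\mathcal J}$. This is nonnegative, because sublinear growth of $\psi$ gives $\av{\mathcal J}=1$.

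In the second derivative, $bD$ is replaced by $bD+2\sigma^2\ln\mathcal J$. The density estimate in Lemma~\ref{interp} remains valid, since $\ln\mathcal J=O(\delta)$. As $\|D\|^2\le CW$, the lower bound for the mean remainder changes by at most $C(\sqrt W\|\nabla\psi\|+\|\nabla\psi\|^2)$.

The matrix $\mathsf A=\mathcal J(1+\nabla\psi)^{-1}(1+\nabla\psi)^{-T}$ is positive and has determinant $1$. So $\tr\mathsf A\ge2$, and also $|\mathsf A-1|\le C|\nabla\psi|$. With $\Sigma=\nabla w^T\nabla w$, the change in the gradient term for $w$ is $a\eta/2$ times
\[
\av{\tr((\mathsf A-1)\Sigma)}\ge\av{\tr((\mathsf A-1)(\Sigma-\tfrac12q\kappa))}\ge-C\sqrt W\|\nabla\psi\|-C\delta W .
\]
The last step uses \eqref{smooth} and $\|\nabla w-\nabla\bar u\|^2\le CV$. Together with the proof of \eqref{stabA}, these bounds give
\[
\Delta\ge(c-C\delta)W-C\sqrt W\|\nabla\psi\|+(c\eta_r-C)\|\nabla\psi\|^2 .
\]
For small $\delta$ and large $\eta_r$, this is at least $c'(W+\|\nabla\psi\|^2)$ with $c'>0$.

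\paragraph{Part (b).}
Let $|w|\le\delta$. Let $f(r)$ be the mean of $\ln Z_y(w)$ for $\xi$ uniform on the sphere of radius $r\sqrt d$. The function $f$ is convex. By Jensen's inequality and the sub-Gaussian bound for the sphere,
\[
-\delta^2/2\le f(r)\le a\delta^2r^2/2 .
\]
It extends evenly to $r<0$ as a convex function. Hence $|f(r)-f(1)|\le C(|r-1|+|r-1|^2)$, uniformly in $w$ and $d$.

The energies for the given ensemble and for the Gaussian ensemble therefore differ by $o(1)$, uniformly over states with $|w|\le\delta$. By Theorem~\ref{t2}(a), the given states have Gaussian excess energy $\Delta\to0$. Theorem~\ref{t2}(c) applies. \qed

\subsection*{Spike arrays: proof of Proposition~\ref{p4}}

Return to unscaled units, in which the energy density is $\sigma^2\F$. Let a single feature $f$ be periodic under $\mathbb Z^2$. Take $f=1$ within distance $\epsilon^2$ of each lattice point and $f=0$ beyond distance $\epsilon$, with logarithmic interpolation in between. The gradient term is at most $\pi/\ln(1/\epsilon)$.

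By Laplace's method and dominated convergence, the coverage term tends, as $\sigma\to0$, to the average over $y$ of
\[
-\E\max_x\big[\xi f(x)-\tfrac12f(x)^2-\tfrac12|x-y|^2\big].
\]
Choosing for $x$ either the nearest lattice point or the nearest point with $f=0$ bounds this by $-\E(\xi-\frac34)_++\epsilon^2/2$. For a fixed small $\epsilon$, the energy is thus below a negative constant for all small $\sigma$ and all $\eta<1$. Now $\sigma^*(\eta)\to0$ as $\eta\to1$, whereas $\F[w_*]\to0$ as $\sigma\uparrow\sigma^*$ at fixed $\eta$. \qed

\end{document}
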